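# Strong ergodic theorems for odd nonexpansive mappings and odd accretive operators in uniformly convex spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Cesàro means of an odd nonexpansive self-mapping of a closed convex symmetric set converge in norm in every uniformly convex Banach space. This extends Baillon's Hilbert space theorem, with no assumption on the duality map and no asymptotic regularity. The number of ε-fluctuations of the means is bounded in terms of ε, the norm of the initial point and the modulus of convexity. In Hilbert space we obtain a square-variation inequality. For odd accretive operators satisfying a range condition, we deduce strong convergence of averaged trajectories, and of weighted averages of proximal iterates for every nonsummable step sequence.

*Key words:* accretive operator, odd mapping, nonlinear ergodic theorem, proximal point algorithm.

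## Introduction

Let $E$ be a real Banach space and $B:D(B)\subset E\to 2^E$ an accretive operator. The solutions of $0\in Bx$ are the equilibria of
$$\frac{du}{dt}+Bu\ni0. \tag{1}$$
The implicit Euler method for (1) is the proximal point algorithm. With a constant step it iterates a nonexpansive mapping, and in Hilbert space so does the implicit midpoint rule.

There are two obstacles to norm convergence of such processes. An orbit may rotate forever, and it may converge only weakly, as in the example of Genel and Lindenstrauss [13]. Viscosity methods overcome both by mixing a contraction into each step. Sow [23] does this for an infinite family of accretive operators in a uniformly convex space with a weakly continuous duality map. That hypothesis excludes $L^p[0,1]$ for $p\ne2$.

Another remedy is to leave the iteration unchanged and to form the means
$$A_nx=\frac1n\sum_{k=0}^{n-1}T^kx .$$
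If $T$ is nonexpansive and has a fixed point, they converge weakly in uniformly convex spaces with a Fréchet differentiable norm (Bruck [7]). Norm convergence can fail even for a resolvent in Hilbert space (Bauschke and Tung [4]). In 1976, Baillon showed that symmetry restores it.

**Theorem 1 ([2]).** *Let $K=-K$ be a closed convex subset of a Hilbert space and let $T:K\to K$ be odd and nonexpansive. Then, for each $x\in K$, $\{A_nx\}$ converges strongly to a fixed point of $T$.*

Wittmann [24] proved that in Hilbert space the means converge under the sole condition
$$\|Tu+Tv\|\le\|u+v\|,\qquad u,v\in K. \tag{W}$$
Lions [18] treated weighted averages of proximal iterates, also in Hilbert space.

The known extensions to general uniformly convex spaces need a further hypothesis. Baillon, Bruck and Reich [3] assume $T^{n+1}x-T^nx\to0$, which excludes rotation. Kobayasi and Miyadera [16] assume that $\lim_n\|T^{n+h}x-T^nx\|$ exists uniformly in $h$; see also Freund and Kohlenbach [12]. Oddness implies this uniformity in Hilbert space, but not in uniformly convex spaces (Example 1). For special Lebesgue spaces, see Miyadera [20].

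We show here that Theorem 1 holds in every uniformly convex space, and for amenable semigroups of mappings. We also bound the number of fluctuations of $\{A_nx\}$ independently of $T$. Such bounds are known for linear contractions [1, 14]. For nonlinear mappings, the earlier quantitative results that we know of [12, 22] are rates of metastability, a weaker kind of information [17]. We then apply the results to (1), to the proximal point algorithm and to infinite families of operators.

## 1 Preliminaries

The modulus of convexity of $E$ is
$$\delta(t)=\inf\Big\{1-\tfrac12\|u+v\|:\ \|u\|,\|v\|\le1,\ \|u-v\|\ge t\Big\},\qquad 0<t\le2.$$
Always $\delta(t)\le t/2$, and $E$ is *uniformly convex* if $\delta>0$ on $(0,2]$. We write $F(T)$ for the fixed point set of $T$, and $\mathbb N=\{0,1,\dots\}$.

An operator $B$ is *accretive* if $\|x-y\|\le\|x-y+r(u-v)\|$ for $u\in Bx$, $v\in By$ and $r>0$. Its resolvents $J_r=(I+rB)^{-1}$ are nonexpansive on $R(I+rB)$. They satisfy $F(J_r)=B^{-1}(0)$, and $\|J_rx-x\|\le r\|v\|$ for $x\in R(I+rB)$ and $v\in Bx$.

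**Definition 1.** An operator $B$, single-valued or not, is *odd* if $D(B)=-D(B)$ and $B(-x)=-Bx$.

An odd nonexpansive mapping satisfies (W), and (W) implies $\|Tu\|\le\|u\|$. Resolvents of odd accretive operators are odd.

**Example 1.** Let $|\cdot|$ be the norm of $\ell^2$, and put
$$\|x\|^4=|x|^4+\sum_{m>2n}x_n^2x_m^2 .$$
The second derivative of the last sum in a direction $y$ is at least $-2|x|^2|y|^2$. Hence $\|x\|^4-\frac12|x|^4$ is convex, and $\|\cdot\|$ is a uniformly convex norm. The shift $Te_n=e_{n+1}$ is odd and nonexpansive. But $\|e_n-e_{n+h}\|^4$ equals $4$ for $1\le h\le n$ and $5$ for $h>n$. So the hypothesis of [16] fails.

Part (b) of the next lemma is the midpoint form of an estimate of Bruck [7].

**Lemma 1.** (a) *If $\|u\|,\|v\|\le c\le1$ and $\|u-v\|\ge t>0$, then $\frac12\|u+v\|\le c-\delta(t)$.*

(b) *Let $K$ be convex, let $R:K\to E$ be nonexpansive, and let $u,v\in K$ with $\|u-v\|\le2$. If*
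$$\Big\|R\Big(\frac{u+v}2\Big)-\frac{Ru+Rv}2\Big\|\ge\eta>0,$$
*then $\|Ru-Rv\|\le\|u-v\|-2\delta(2\eta)$.*

**Proof.** (a) Choose a unit vector $e$ with $u+v=\|u+v\|e$. Apply the definition of $\delta$ to $u+(1-c)e$ and $v+(1-c)e$.

(b) With $m=(u+v)/2$, apply (a) to $Ru-Rm$ and $Rm-Rv$, taking $c=\|u-v\|/2$. $\square$

**Lemma 2 ([6]).** *Let $K$ be a closed convex subset of a uniformly convex space and let $T:K\to E$ be nonexpansive. If $x_n\in K$, $x_n\rightharpoonup p$ and $x_n-Tx_n\to0$, then $Tp=p$.*

**Lemma 3 ([11, 15]; see also [19]).** *Let $B$ be accretive, with $\overline{D(B)}\subset R(I+rB)$ for all $r>0$. Then $S(t)x=\lim_nJ_{t/n}^nx$ defines a strongly continuous semigroup of nonexpansive self-mappings of $\overline{D(B)}$. Moreover:*

(a) *if $v\in Bx$ and $r_1,\dots,r_n>0$, then*
$$\|J_{r_n}\cdots J_{r_1}x-S(t)x\|\le\|v\|\Big(\big(t-\textstyle\sum_k r_k\big)^2+\sum_k r_k^2\Big)^{1/2};$$

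(b) *if $w\in Bz$ and $[a,b]=\lim_{\lambda\downarrow0}(\|a+\lambda b\|-\|a\|)/\lambda$, then*
$$\|S(t)x-z\|\le\|x-z\|+\int_0^t[S(s)x-z,-w]\,ds;$$

(c) *for $x\in R(I+rB)$ and $y\in R(I+sB)$,*
$$(r+s)\|J_rx-J_sy\|\le s\|x-J_sy\|+r\|J_rx-y\|.$$

## 2 Main results

Let $\mathcal S$ be a semigroup of mappings under composition. For a finitely supported probability measure $\mu$ on $\mathcal S$, let $\mu s$ be its image under $t\mapsto ts$. A net $\{\mu_\alpha\}$ of such measures is *asymptotically invariant* if $\|\mu_\alpha s-\mu_\alpha\|_1\to0$ for each $s\in\mathcal S$. Every commutative semigroup, and more generally every amenable discrete semigroup, has such a net.

**Theorem 2.** *Let $K$ be a nonempty closed convex subset of a uniformly convex Banach space. Let $\mathcal S$ be a semigroup of nonexpansive self-mappings of $K$, each satisfying* (W), *and let $\{\mu_\alpha\}$ be asymptotically invariant. Then, for each $x\in K$, the net $\sum_t\mu_\alpha(t)\,tx$ converges strongly to a common fixed point of $\mathcal S$.*

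The weak ergodic theorem for amenable semigroups in Hilbert space is due to Rodé [21]. Our proof combines Birkhoff's minimal norm argument [5], Bruck's convexity argument [7], and the way oddness is used in [3].

**Proof.** We may assume $I\in\mathcal S$ and, by rescaling, $\|x\|\le1$. Given $s,s'\in\mathcal S$, the supports of $\mu_\alpha s$ and $\mu_\alpha s'$ eventually meet, so $\mathcal Ss\cap\mathcal Ss'\neq\emptyset$. Thus $\mathcal S$ is directed by declaring $s\preceq ts$ for all $s,t$. Limits over $\mathcal S$ refer to this direction.

Call $u:\mathcal S\to K$, with values in the unit ball, an *almost-orbit* if
$$\omega_u(s):=\sup_{t\in\mathcal S}\|t(u(s))-u(ts)\|\longrightarrow0 .$$
For almost-orbits $u$ and $v$,
$$\|u(ts)-v(ts)\|\le\|u(s)-v(s)\|+\omega_u(s)+\omega_v(s).$$
Hence $\|u(s)-v(s)\|$ converges. In the same way, (W) shows that $\|u(s)\|$ converges. It follows that
$$\|u(s)-v(s)\|-\|t(u(s))-t(v(s))\|\longrightarrow0$$
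uniformly in $t$. By Lemma 1(b), $(u+v)/2$ is an almost-orbit.

For each $g\in\mathcal S$, the map $s\mapsto sgx$ is an almost-orbit. By taking midpoints repeatedly, so is
$$u_a(s)=\sum_ga(g)\,sgx$$
for every finitely supported probability measure $a$ with dyadic rational weights. Put
$$c=\inf_a\ \lim_s\|u_a(s)\|.$$

Fix $\varepsilon\in(0,1]$ and let $\eta=\delta(\varepsilon)/4$. Choose $a$ and $s$ such that
$$\|u_a(ts)\|\le c+\eta,\qquad\omega_{u_a}(ts)\le\eta\qquad\text{for all }t\in\mathcal S.$$
Write $y=u_a(s)$ and $y_t=u_a(ts)$. For fixed $t$, let $b$ be the half-sum of the images of $a$ under $g\mapsto sg$ and $g\mapsto tsg$. For every $q\in\mathcal S$, condition (W) gives
$$\|y+y_t\|\ge\|qy+qy_t\|\ge\|u_a(qs)+u_a(qts)\|-2\eta=2\|u_b(q)\|-2\eta .$$
Taking the limit in $q$, we get $\frac12\|y+y_t\|\ge c-\eta$. Both $y$ and $y_t$ have norm at most $\min\{1,c+\eta\}$. Lemma 1(a) therefore yields
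$$\|y_t-y\|<\varepsilon\qquad\text{for all }t\in\mathcal S. \tag{2}$$

On the other hand,
$$\Big\|\sum_t\mu_\alpha(t)y_t-\sum_t\mu_\alpha(t)\,tx\Big\|\le\sum_ga(g)\,\|\mu_\alpha sg-\mu_\alpha\|_1\longrightarrow0 .$$
By (2), $\limsup_\alpha\|\sum_t\mu_\alpha(t)tx-y\|\le\varepsilon$. Since $\varepsilon$ is arbitrary, the net is Cauchy.

Its limit $p\in K$ satisfies $\|p-y\|\le\varepsilon$. Also $\|ty-y\|\le\eta+\varepsilon$ by (2). Hence $\|tp-p\|\le4\varepsilon$ for all $t$ and $\varepsilon$, and $p$ is a common fixed point. $\square$

**Corollary 1.** *Let $K$ be a closed convex subset of a uniformly convex Banach space. Let $T:K\to K$ be nonexpansive and satisfy* (W), *as it does when it is odd. Then, for each $x\in K$, there is $p\in F(T)$ with*
$$\lim_n\ \sup_{m\ge0}\|A_nT^mx-p\|=0 .$$

**Proof.** Apply Theorem 2 to the measures giving weight $1/n$ to each of $T^m,\dots,T^{m+n-1}$, with the pairs $(n,m)$ directed by $n$. $\square$

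No rate of convergence can hold uniformly in $T$, as slow plane rotations show. The number of fluctuations, however, is uniformly bounded.

**Theorem 3.** *Under the hypotheses of Corollary 1, let $\varepsilon\in(0,1]$ and $d=\lceil1/\delta(\varepsilon)\rceil$. The positive integers can be partitioned into at most*
$$\Phi(\varepsilon)=\Big(2+\frac1{\delta(2\varepsilon/d)}\Big)^{d}\Big(2+\frac1{3\varepsilon}\log\frac{d+2}\varepsilon\Big)$$
*intervals so that $\|A_nx-A_mx\|\le6\varepsilon\|x\|$ whenever $n$ and $m$ lie in the same interval.*

**Proof.** We may assume $\|x\|=1$. Put $\eta=\varepsilon/d$ and $M=2+1/\delta(2\eta)$. For a finite set $\Lambda\subset\mathbb N$ containing $0$, let $\sigma(n)$ be the largest element of $\Lambda$ not exceeding $n$.

*Claim.* Let $j\in\mathbb N$ and $y\in K$, with $\|y\|\le\min\{1,j\delta(\varepsilon)\}$. There are such a set $\Lambda$, with $|\Lambda|\le M^j$, and a decomposition $T^ky=w_k+e_k+c_k$ for which
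$$w_k=w_{\sigma(k)},\qquad\|w_k\|\le1,\qquad\|e_k\|\le\varepsilon+j\eta,\qquad\Big\|\sum_{k<n}c_k\Big\|\le j\sigma(n) \tag{3}$$
for all $k,n\in\mathbb N$.

We argue by induction. For $j=0$ the orbit is zero. Assume the claim for $j$, let $\|y\|\le\min\{1,(j+1)\delta(\varepsilon)\}$, and write $y_k=T^ky$.

**Case 1.** Suppose $\|y_k-y\|\le\varepsilon$ for all $k$. Take $\Lambda=\{0\}$, $w_k=y$, $e_k=y_k-y$ and $c_k=0$.

**Case 2.** Otherwise, let $h$ be the least index with $\|y_h-y\|>\varepsilon$, and put
$$u_k=\tfrac12(y_k+y_{k-h})\in K,\qquad k\ge h.$$
By (W) and Lemma 1(a),
$$\|u_k\|\le\|u_h\|\le\|y\|-\delta(\varepsilon).$$
So the induction hypothesis applies to every $u_k$.

We approximate $\{u_k\}$ by pieces of true orbits. Let $n_1=h$, and let $n_{i+1}$ be the least $k>n_i$ with
$$\|T^{k-n_i}u_{n_i}-u_k\|>\eta .$$
If there is no such $k$, put $n_{i+1}=\infty$ and stop. When $n_{i+1}$ is finite, Lemma 1(b) shows that $\|y_k-y_{k-h}\|$ drops by at least $2\delta(2\eta)$ between $k=n_i$ and $k=n_{i+1}$. This quantity lies in $[0,2]$. Hence there are at most $M-1$ intervals $[n_i,n_{i+1})$.

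Let $\Lambda_i,\sigma_i,w^i,e^i,c^i$ be given by the induction hypothesis for $u_{n_i}$, and set
$$\Lambda=\{0\}\cup\bigcup_i\big((n_i+\Lambda_i)\cap[n_i,n_{i+1})\big).$$
Then $|\Lambda|\le1+(M-1)M^j\le M^{j+1}$. For $k<h$, use the decomposition of Case 1. For $k=n_i+l\in[n_i,n_{i+1})$, put
$$w_k=w^i_l,\qquad e_k=e^i_l+u_k-T^lu_{n_i},\qquad c_k=c^i_l+y_k-u_k .$$
These add up to $y_k$, and the first three requirements in (3) hold for $j+1$.

The fourth is trivial for $n<h$. For $n\ge h$,
$$\Big\|\sum_{k=h}^{n-1}(y_k-u_k)\Big\|=\frac12\Big\|\sum_{k=n-h}^{n-1}y_k-\sum_{k=0}^{h-1}y_k\Big\|\le h .$$
If $n\in[n_i,n_{i+1})$, then $\sigma(n)=n_i+\sigma_i(n-n_i)$. On each earlier interval, the terms supplied by the induction hypothesis have a sum of norm at most $j$ times its length. Thus
$$\Big\|\sum_{k<n}c_k\Big\|\le h+j(n_i-h)+j\sigma_i(n-n_i)\le(j+1)\sigma(n).$$
The claim follows.

Now take $y=x$ and $j=d$. From (3),
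$$\|A_nx-w_{\sigma(n)}\|\le2\varepsilon+(d+2)\frac{\sigma(n)}n . \tag{4}$$
For $a\in\Lambda$, consider the interval $\{n\ge1:\sigma(n)=a\}$. On its part where $n\ge(d+2)a/\varepsilon$, inequality (4) bounds the oscillation by $6\varepsilon$.

The remaining part lies in $[a,(d+2)a/\varepsilon)$. Cut it at the points $a\exp(3\varepsilon i)$, $i\in\mathbb N$. This gives at most $1+\frac1{3\varepsilon}\log\frac{d+2}\varepsilon$ intervals. For $m<n$ in one of them,
$$\|A_nx-A_mx\|\le2(1-m/n)\le2\log(n/m)\le6\varepsilon .$$
Since $|\Lambda|\le M^d$, the total number of intervals is at most $\Phi(\varepsilon)$. $\square$

In $L^p$ and $\ell^p$, $1<p<\infty$, one has $\delta(t)\ge\kappa_pt^q$ with $q=\max\{2,p\}$. There $\log\Phi(\varepsilon)=O\big(\varepsilon^{-q}\log(2/\varepsilon)\big)$.

In Hilbert space a much stronger estimate holds, and it needs neither convexity of $K$ nor continuity of $T$. For linear contractions, an inequality of this form is due to Jones, Ostrovskii and Rosenblatt [14]. Dyadic blocks are a standard tool in the linear theory; see [1].

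**Theorem 4.** *Let $K$ be any subset of a real Hilbert space and let $T:K\to K$ satisfy* (W). *Then, for $x\in K$ and $1\le n_1<n_2<\cdots$,*
$$\sum_j\|A_{n_{j+1}}x-A_{n_j}x\|^2\le6000\,\|x\|^2 . \tag{5}$$

**Proof.** Write $x_n=T^nx$, $a_n=A_nx$, $\ell_n=\|x_n\|^2$ and $\lambda_n=\frac1n\sum_{k<n}\ell_k$. Both $\ell_n$ and $\lambda_n$ are nonincreasing. Iterating and expanding (W) gives
$$\langle x_{n+k},x_{m+k}\rangle\le\langle x_n,x_m\rangle+\tfrac12(\ell_n-\ell_{n+k}+\ell_m-\ell_{m+k}). \tag{6}$$

*Step 1: a monotone quantity.* Fix $h\ge1$, and let $b_i$ be the mean of $x_n$ over $[ih,(i+1)h)$. By (6),
$$\|b_1\|^2\le\|a_h\|^2+2(\lambda_h-\lambda_{2h}).$$
Since $a_{2h}=(a_h+b_1)/2$, we get $\|a_{2h}\|^2\le\|a_h\|^2+\lambda_h-\lambda_{2h}$. Thus $P(h)=\|a_h\|^2+2\lambda_h$ satisfies
$$P(h)-P(2h)\ge\lambda_h-\lambda_{2h}\ge0. \tag{7}$$
The numbers $p_\nu=P(2^\nu)-P(2^{\nu+1})$ are nonnegative, and $\sum_\nu p_\nu\le3\|x\|^2$.

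*Step 2: dyadic blocks.* Let $h\le L$ be powers of two, and put $r=L/h$ and $\gamma=\lambda_h-\ell_{2L}$. As long as all indices are below $2r$, (6) gives
$$\langle b_{i+k},b_{j+k}\rangle\le\langle b_i,b_j\rangle+\gamma .$$
In particular, $\|b_i\|^2\le\|a_h\|^2+\gamma$. Hence the numbers
$$f(i,j)=\|a_h\|^2+\gamma-\langle b_i,b_j\rangle,\qquad0\le i,j<2r,$$
are nonnegative. Their mean is $\|a_h\|^2+\gamma-\|a_{2L}\|^2$. For $i,j,k<r$,
$$\|b_i-b_j\|^2\le2f(i,j)\le2f(i+k,j+k)+2\gamma .$$
Fix $i<r$ and average over $j,k<r$. The pairs $(i+k,j+k)$ are $r^2$ distinct pairs out of $4r^2$, so
$$\|b_i-a_L\|^2\le8\big(\|a_h\|^2-\|a_{2L}\|^2\big)+10\gamma .$$
Also $\ell_{2L}\ge2\lambda_{4L}-\lambda_{2L}$, whence $\gamma\le2(\lambda_h-\lambda_{4L})$. With (7), this yields
$$\|b_i-a_L\|^2\le28\big(P(h)-P(4L)\big). \tag{8}$$

*Step 3: arbitrary blocks.* An interval of integers $I\subset[0,L)$ is a disjoint union of dyadic intervals, at most two of each length. Those of length at most $2^\nu$ have total length at most $2^{\nu+2}$. By (8) and convexity, the mean $x_I$ of $x_n$ over $I$ satisfies
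$$\|x_I-a_L\|^2\le28\sum_{2^\nu\le2L}p_\nu\min\Big\{1,\frac{2^{\nu+2}}{|I|}\Big\}. \tag{9}$$

Let $1\le m<n$, put $\theta=(n-m)/n$, and choose $L$ with $n\le L<2n$. We have $a_n-a_m=\theta(x_{[m,n)}-a_m)$ and
$$\theta\min\{1,2^{\nu+2}/(n-m)\}\le\min\{1,2^{\nu+2}/m\}.$$
Applying (9) to $[m,n)$ and $[0,m)$, we obtain
$$\|a_n-a_m\|^2\le112\sum_{2^\nu<4n}p_\nu\,\frac{n-m}n\min\Big\{1,\frac{2^{\nu+2}}m\Big\}.$$

Fix $\nu$, and sum the factor following $p_\nu$ over the pairs $(m,n)=(n_j,n_{j+1})$ with $n>2^{\nu-2}$. At most one of these pairs has $m\le2^{\nu-2}$, and it contributes at most $1$. The others contribute at most $2^{\nu+2}\sum(1/m-1/n)\le16$. So the left side of (5) is at most $112\cdot17\cdot3\,\|x\|^2\le6000\|x\|^2$. $\square$

The exponent $2$ in (5) cannot be lowered. Rotate $k$ orthogonal planes through sufficiently rapidly decreasing angles, and give $x$ a component of length $k^{-1/2}$ in each. The means then make $k$ successive jumps of size at least $\frac12k^{-1/2}$.

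## 3 Application to zeros of accretive operators

Throughout this section, $E$ is uniformly convex, $B$ is odd and accretive, and $K$ is a nonempty closed convex set with
$$D(B)\subset K\subset R(I+rB)\qquad\text{for all }r>0. \tag{10}$$
If $B$ is $m$-accretive, one may take $K=E$.

**Theorem 5.** *Under these assumptions, for each $x\in\overline{D(B)}$ the means $M_t=\frac1t\int_0^tS(s)x\,ds$ converge strongly to a zero of $B$ as $t\to\infty$.*

**Proof.** For $u,v\in D(B)$ we have $J_ru\to u$ and $J_rv\to v$ as $r\to0$. After rescaling, Lemma 1(b) gives $J_r\big(\frac{u+v}2\big)\to\frac{u+v}2$. Hence $\overline{D(B)}$ is convex.

Each $S(h)$ is odd. By Corollary 1, its Cesàro means at $x$ converge to some $p_h\in F(S(h))$. Put $\omega(h)=\sup_{s\le h}\|S(s)x-x\|$. The $n$th of these means is within $\omega(h)$ of $M_{nh}$, and the trajectory is bounded. Therefore
$$\limsup_{t\to\infty}\|M_t-p_h\|\le\omega(h).$$
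Since $\omega(h)\to0$ as $h\to0$, $M_t$ converges to a point $p$, and $p_h\to p$.

From $S(t)p_{t/k}=p_{t/k}$ we get $S(t)p=p$ for all $t$. Lemma 3(b), with $z=J_1p$ and $w=p-z$, now gives $\|w\|\le\|w\|-t\|w\|$. Thus $w=0$ and $0\in Bp$. $\square$

We turn to the proximal point algorithm with arbitrary steps. Its proof reads Lemma 3(c) probabilistically, in the spirit of the analysis of Mann iterations by Cominetti, Soto and Vaisman [10].

**Theorem 6.** *Under the same assumptions, let $r_n>0$ and $t_n=r_1+\dots+r_n\to\infty$. For $x_0\in K$, define*
$$x_n=J_{r_n}x_{n-1},\qquad z_n=\frac1{t_n}\sum_{k=1}^nr_kx_k .$$
*Then $\{z_n\}$ converges strongly to a zero of $B$. If $\sum r_n^2=\infty$, so does $\{x_n\}$.*

**Proof.** We may assume $\|x_0\|\le1$. By oddness, $\|x_n\|$ decreases to some $c\ge0$. The vectors $v_n=(x_{n-1}-x_n)/r_n$ belong to $Bx_n$, so $\|v_{n+1}\|\le\|v_n\|$.

**Case 1.** Suppose $\sum r_n^2<\infty$. For $N\ge1$, put $\rho_N=\|v_1\|(2\sum_{k>N}r_k^2)^{1/2}$. By Lemma 3(a),
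$$\|x_k-S(t-t_N)x_N\|\le\rho_N\qquad(k>N,\ t_{k-1}\le t\le t_k).$$
Theorem 5 gives a zero $p_N$ with $\limsup_n\|z_n-p_N\|\le\rho_N$. Since $\rho_N\to0$ and $B^{-1}(0)=F(J_1|_K)$ is closed, $\{z_n\}$ converges to a zero.

**Case 2.** Suppose $\sum r_n^2=\infty$. Let $\xi_k,\xi_k'$ be independent exponential random variables of mean one, and put
$$X_n=\sum_{k=1}^nr_k\xi_k,\qquad Y_n=\sum_{k=1}^nr_k\xi_k' .$$
For $n\ge1$, Fourier inversion shows that $X_n-Y_n$ has a symmetric density bounded by
$$\kappa_n=\frac1{2\pi}\int_{\mathbb R}\prod_{k=1}^n\frac1{1+r_k^2s^2}\,ds .$$
By dominated convergence, $\kappa_n\to0$.

The law of $r_n\xi_n-r_m\xi_m'$ is the mixture of the laws of $r_n\xi_n$ and $-r_m\xi_m'$, with weights proportional to $r_n$ and $r_m$. Hence, for any bounded Borel function $g$, the array $G(n,m)=\mathbb E\,g(X_n-Y_m)$ satisfies
$$(r_n+r_m)G(n,m)=r_mG(n-1,m)+r_nG(n,m-1),\qquad n,m\ge1. \tag{11}$$
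By Lemma 3(c) and oddness, the arrays $\|x_n-x_m\|$ and $\|x_n+x_m\|$ satisfy (11) with "$\le$". We use this comparison twice.

First take $g=2\operatorname{sign}$, with $g(0)=0$. Then $G(n,n)=0$, and $G(n,0)=2$ for $n\ge1$. Induction on $n+m$ gives $\|x_n-x_m\|\le G(n,m)$ for $n\ge m$. In particular,
$$r_{n+1}\|v_{n+1}\|\le2\,\mathbb P\big(|X_n-Y_n|<r_{n+1}\xi_{n+1}\big)\le4\kappa_nr_{n+1}.$$
Consequently,
$$\|x_n-J_1x_n\|\le\|v_n\|\longrightarrow0. \tag{12}$$

Next suppose that $\|x_0+x_m\|\le b$ for all $m>M$. Choose $R$ with $\mathbb P(X_M\le R)\ge\frac12$, and take $g=b+4\cdot\mathbf 1_{[-R,R]}$. Then $\|x_n+x_m\|\le G(n,m)$ when $n=0$ or $m=0$, and so for all $n,m$ by induction. Thus
$$2c\le G(n,n)\le b+8R\kappa_n ,$$
which gives $b\ge2c$. The same argument applies to the sequence started at $x_N$. Therefore
$$\limsup_{m\to\infty}\|x_N+x_m\|\ge2c\qquad\text{for every }N. \tag{13}$$

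Given $\varepsilon\in(0,1]$, choose $N$ with $\|x_N\|<c+\delta(\varepsilon)$. By (13) and Lemma 1(a), $\|x_m-x_N\|<\varepsilon$ for infinitely many $m$. Let $p$ be a weak cluster point of these $x_m$. Then $\|x_N-p\|\le\varepsilon$, and $p$ is a zero by (12) and Lemma 2.

It follows that $\|x_n-p\|\le\varepsilon$ for all $n\ge N$. So $\{x_n\}$ is Cauchy, and its limit is a zero by (12). The averages $z_n$ have the same limit. $\square$

## 4 Application to infinite families of operators

Let $K=-K$ be a nonempty closed convex subset of a uniformly convex space. Let $T_i:K\to K$, $i\in\mathbb N$, be odd and nonexpansive, and let $\beta_i>0$ with $\sum_i\beta_i=1$. For $x_0\in K$, consider
$$x_{n+1}=\sum_{i=0}^\infty\beta_iT_ix_n,\qquad z_n=\frac1n\sum_{k<n}x_k. \tag{14}$$

**Theorem 7.** *Under these assumptions, $\{z_n\}$ converges strongly to a point of $\bigcap_iF(T_i)$ and obeys the fluctuation bound of Theorem 3. In Hilbert space it also obeys* (5).

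**Proof.** Since $\|T_iu\|\le\|u\|$, the mapping $T=\sum_i\beta_iT_i$ is well defined, odd and nonexpansive. If $Tp=p$, then $p$ is a convex combination, with positive weights, of points $T_ip$ of norm at most $\|p\|$. Strict convexity forces $T_ip=p$ for all $i$. Now apply Corollary 1 and Theorems 3 and 4. $\square$

Taking $T_0=I$ and $T_i=J_r^{B_i}$ for $i\ge1$, with odd accretive $B_i$ satisfying (10), gives the scheme of [23] with constant coefficients and no viscosity term.

In Hilbert space one may instead take $T_i=2J_{h/2}^{B_i}-I$, with $B_i$ odd and maximal monotone. Then (14) averages implicit midpoint steps of length $h$ for the equations $u'+B_iu\ni0$. The choice $B_i=\partial g_i$ gives a common minimizer of even, proper, lower semicontinuous convex functions $g_i$. The firmly nonexpansive resolvents of equilibrium bifunctions [8] may be used in the same way whenever they are odd; see [9] for the reflection construction. In these Hilbert space cases convergence already follows from Theorem 1, and the new information is (5), whose constant is independent of the operators, the weights and the step.

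**Remark 1.** The symmetry hypotheses cannot be deleted from any of our convergence theorems for iterates, by the example in [4]. Also, the bound $\Phi$ is exponential even in $L^p$. We do not know whether a polynomial bound holds there for $p\ne2$.

## References

[1] J. Avigad and J. Rute, *Oscillation and the mean ergodic theorem for uniformly convex Banach spaces*, Ergodic Theory Dynam. Systems, **35** (2015), pp. 1009–1027.

[2] J.-B. Baillon, *Quelques propriétés de convergence asymptotique pour les contractions impaires*, C. R. Acad. Sci. Paris Sér. A, **283** (1976), pp. 587–590.

[3] J.-B. Baillon, R.E. Bruck and S. Reich, *On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces*, Houston J. Math., **4** (1978), pp. 1–9.

[4] H.H. Bauschke and T.T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491 (2026).

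[5] G. Birkhoff, *The mean ergodic theorem*, Duke Math. J., **5** (1939), pp. 19–20.

[6] F.E. Browder, *Semicontractive and semiaccretive nonlinear mappings in Banach spaces*, Bull. Amer. Math. Soc., **74** (1968), pp. 660–665.

[7] R.E. Bruck, *A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces*, Israel J. Math., **32** (1979), pp. 107–116.

[8] P.L. Combettes and S.A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal., **6** (2005), pp. 117–136.

[9] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer (2017).

[10] R. Cominetti, J.A. Soto and J. Vaisman, *On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math., **199** (2014), pp. 757–772.

[11] M.G. Crandall and T.M. Liggett, *Generation of semi-groups of nonlinear transformations on general Banach spaces*, Amer. J. Math., **93** (1971), pp. 265–298.

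[12] A. Freund and U. Kohlenbach, *Bounds for a nonlinear ergodic theorem for Banach spaces*, arXiv:2108.08555 (2021).

[13] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., **22** (1975), pp. 81–86.

[14] R.L. Jones, I.V. Ostrovskii and J.M. Rosenblatt, *Square functions in ergodic theory*, Ergodic Theory Dynam. Systems, **16** (1996), pp. 267–305.

[15] Y. Kobayashi, *Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups*, J. Math. Soc. Japan, **27** (1975), pp. 640–665.

[16] K. Kobayasi and I. Miyadera, *On the strong convergence of the Cesàro means of contractions in Banach spaces*, Proc. Japan Acad. Ser. A, **56** (1980), pp. 245–249.

[17] U. Kohlenbach and P. Safarik, *Fluctuations, effective learnability and metastability in analysis*, Ann. Pure Appl. Logic, **165** (2014), pp. 266–304.

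[18] P.-L. Lions, *Une méthode itérative de résolution d'une inéquation variationnelle*, Israel J. Math., **31** (1978), pp. 204–208.

[19] I. Miyadera, *Nonlinear Semigroups*, American Mathematical Society, Providence, RI (1992).

[20] I. Miyadera, *Nonlinear mean ergodic theorems*, Taiwanese J. Math., **1** (1997), pp. 433–449.

[21] G. Rodé, *An ergodic theorem for semigroups of nonexpansive mappings in a Hilbert space*, J. Math. Anal. Appl., **85** (1982), pp. 172–178.

[22] P. Safarik, *A quantitative nonlinear strong ergodic theorem for Hilbert spaces*, J. Math. Anal. Appl., **391** (2012), pp. 26–37.

[23] T.M.M. Sow, *An iterative algorithm based on the generalized viscosity explicit methods for an infinite family of accretive operators*, Armen. J. Math., **12** (2020), no. 9, pp. 1–19.

[24] R. Wittmann, *Mean ergodic theorems for nonlinear operators*, Proc. Amer. Math. Soc., **108** (1990), pp. 781–788.
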